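# Sharp Bounds for Online Rounding in Unrelated Machine Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online rounding of fractional assignments on $m$ unrelated machines, the step that turns learned predictions into a schedule. Li and Xian (2021) gave a randomized rounding algorithm with competitive ratio $O\big(\frac{\log\log m}{\log\log\log m}\big)$. We show that the optimal ratio is $(1+o(1))\frac{\ln\ln m}{\ln\ln\ln m}$, as one case of a sharp result for general loads. Suppose jobs have size at most $1$ and fractional loads are at most $T\ge1$. First, for $T=o(\ln m)$, we give an algorithm with makespan $T+(1+o(1))\Delta$, where $\Delta$ solves
$$(T+\Delta)\ln(1+\Delta/T)-\Delta=\ln\frac{\ln m}{T}.$$
Second, we prove a matching lower bound, including the leading constant. Thus a ratio of $1+o(1)$ is achievable exactly when $T=\omega(\log\log m)$, while independent rounding requires $T=\omega(\log m)$. Finally, we show that the optimal additive loss is $\Theta(\sqrt{\log m})$ for $T=\Omega(\log m)$, and we find the leading constant for deterministic algorithms at every $T$.

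## 1. Introduction

A learning augmented online algorithm receives a short prediction about its input and uses it to beat worst-case lower bounds. In allocation problems, the prediction typically determines a good *fractional* solution, which is revealed along with the input. The final guarantee then depends on how well this solution can be rounded online.

We study this question for load balancing on unrelated machines. Jobs arrive one at a time, job $j$ takes time $p_{i,j}$ on machine $i$, and each job must be placed immediately on one of $m$ machines. The objective is the makespan, that is, the largest machine load. Without predictions, the optimal competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

Lattanzi et al. (2020) showed that, for restricted assignment, one predicted weight per machine yields a $(1+\epsilon)$-approximate fractional assignment online. Li and Xian (2021) extended this to unrelated machines with two numbers per machine, and Cohen and Panigrahi (2023) reduced this to one. With accurate predictions, essentially all of the loss therefore comes from rounding.

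For rounding, Lattanzi et al. gave a randomized $O((\log\log m)^3)$-competitive algorithm. They also proved lower bounds of $\Omega\big(\frac{\log m}{\log\log m}\big)$ for deterministic and $\Omega\big(\frac{\log\log m}{\log\log\log m}\big)$ for randomized algorithms. Li and Xian matched both up to constant factors.

These results leave the constants open. They also concern the extreme case in which one job can fill a machine. When the load is $T$ times the largest job, the Li–Xian guarantee does not improve with $T$, and independent rounding reaches a constant ratio only at $T=\Omega(\log m)$.

### 1.1. Our Results

We scale sizes to be at most $1$ and let $T\ge 1$ bound the fractional loads. The *overload* of a schedule is its makespan minus $T$. Throughout,
$$L:=\ln\frac{\ln m}{T}.$$

**A Sharp Randomized Rounding Algorithm** We determine the optimal overload up to a factor $1+o(1)$ whenever $L\to\infty$ (Theorem 2.3), and up to a constant factor otherwise (Theorem 2.4).

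| Load | Optimal overload |
|---|---|
| $T=1$ (the setting of Li and Xian) | $(1+o(1))\,\ln\ln m/\ln\ln\ln m$ |
| $T\ll\ln\ln m$ | $(1+o(1))\,L/\ln(L/T)$ |
| $\ln\ln m\ll T\ll\ln m$ | $(1+o(1))\sqrt{2TL}$ |
| $T=\Omega(\ln m)$ | $\Theta(\sqrt{\ln m})$ |

Like the algorithms of Lattanzi et al. and of Li and Xian, ours uses shattering, an idea that goes back to Beck (1991). A random stage places most jobs, and a deterministic stage places the small clusters that remain. For a sharp bound, the error of the random stage must be of lower order, about $\sqrt T$. Its clusters must also contain only about $\ln m$ jobs, which calls for a failure probability of $e^{-\Omega(T)}$ per machine. Independent rounding cannot provide both.

We use a Metropolis walk in a box instead, and we make it *sticky*: it almost stops when a coordinate comes near the boundary. This prevents one rare fluctuation from travelling across many machines, so that the bounds on failure probabilities multiply even for failures at different times.

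**Matching Lower Bounds** Our adversary perturbs the sizes of each job so that a potential function changes by the same amount whatever the algorithm does. This shows that derandomized independent rounding is optimal among deterministic algorithms, including its constant, at every load (Theorem 2.2). Running the adversary on groups of about $(\ln m)/T$ machines gives the randomized lower bound.

### 1.2. Related Work

Krishnaswamy et al. (2023) adapted the Li–Xian algorithm to fractional assignments that change over time, with recourse.

Our random stage builds on online vector balancing (Alweiss et al., 2021; Liu et al., 2022). Kulkarni et al. (2024) showed that signed sums can be kept $O(1)$-subgaussian online. Aden-Ali (2026) did so efficiently by coupling three Metropolis walks, and we use his coupling. Altschuler and Tikhomirov (2026), following Smirnov and Vershynin (2026), ran such walks inside a box. They bound the probability that any step fails, whereas we must tolerate many failures and control them jointly. Hmadi (2026) studies online balancing of vectors with small coordinates.

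We pass from signs to assignments by repeated halving, as in Lovász et al. (1986) and, online, Halpern et al. (2025). The $O(\sqrt{\log m})$ upper bound in Theorem 2.4 is a routine consequence of these works, and we include it for completeness.

Rounding unit jobs that are split equally between two machines is closely related to the carpool problem of Ajtai et al. (1998). There the optimal imbalance after $n$ arrivals is $\Theta(\log^{1/3}n)$ (Lei, 2026). Turning an adaptive adversary into an oblivious one by guessing the algorithm's moves is a known device, found in Ajtai et al., Lattanzi et al. and Kulkarni et al. Making all of the opponent's moves equally bad for a potential is a classical idea in balancing games (see Spencer, 1977).

## 2. Preliminaries and Formal Statements of Our Results

### 2.1. Problem Definition and Notations

Let $M$ be a set of $m\ge2$ machines. When job $j$ arrives, it reveals sizes $p_{i,j}\in(0,\infty]$ and fractions $x_{i,j}\ge0$ with $\sum_i x_{i,j}=1$. An online rounding algorithm then assigns $j$ irrevocably to one machine. The sequence is finite, has unknown length, and is fixed before the algorithm draws its random bits.

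**Assumption 1.** *We have $p_{i,j}\le1$ whenever $x_{i,j}>0$. We are given $T\ge1$ such that $\sum_j p_{i,j}x_{i,j}\le T$ for every $i\in M$.*

We call such an input an *$(m,T)$-instance*. In the model of Li and Xian, the algorithm knows $\mathrm{mspn}(x)$, the maximum of all fractional loads and all sizes in the support of $x$, and is compared against it. Dividing sizes by $\mathrm{mspn}(x)$ gives the case $T=1$.

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,w]$ and $\mathbb E X\le\mu$, then
$$\Pr[X\ge \mathbb E X+z]\le\exp\Big(-\frac{z^2}{w(2\mu+z)}\Big).\tag{1}$$

### 2.2. The Deviation Function

For $t>0$ let $I_t(d):=(t+d)\ln(1+d/t)-d$. This function is convex and increasing on $d\ge0$, and $I_t(0)=0$. For $K>0$, let $\Delta(t,K)$ be the positive solution of $I_t(d)=K$.

**Claim 2.1.**

(a) *$\Delta$ is increasing in both arguments, and $\Delta(ct,cK)=c\Delta(t,K)$. Hence multiplying one argument by $c\ge1$ multiplies $\Delta$ by at most $c$.*

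(b) *$\sqrt{2tK}\le\Delta(t,K)\le\sqrt{2tK}+K$.*

(c) *If $K/t\to\infty$, then $\Delta(t,K)=(1+o(1))K/\ln(K/t)$.*

(d) *Let $\Delta=\Delta(t,K)$, $\lambda=\ln(1+\Delta/t)$ and $\psi=e^\lambda-1-\lambda$. Then $\lambda\Delta=K+t\psi$ and $t\psi\le K$.*

*Proof.* Part (a) holds because $I_t(d)$ decreases in $t$ and $I_{ct}(cd)=cI_t(d)$. The inequalities $\frac{2z}{2+z}\le\ln(1+z)\le z$, together with $I_t'(d)=\ln(1+d/t)$, give $\frac{d^2}{2t+d}\le I_t(d)\le\frac{d^2}{2t}$. This implies (b). Part (c) follows from $I_1(z)=(1+o(1))z\ln z$ as $z\to\infty$. For (d), we have $t\psi=\Delta-t\lambda$ and $K=(t+\Delta)\lambda-\Delta$. Their sum is $\lambda\Delta$, and $K-t\psi=(2t+\Delta)\lambda-2\Delta\ge0$. □

### 2.3. Online Rounding Algorithms

**Theorem 2.2.** *There is a deterministic algorithm with overload at most $\Delta(T,\ln m)$ on every $(m,T)$-instance. For every $\epsilon\in(0,1)$, all $m\ge m_0(\epsilon)$ and all $T\ge1$, every deterministic algorithm has overload more than $(1-\epsilon)\Delta(T,\ln m)$ on some $(m,T)$-instance.*

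Our main theorem says that randomization replaces $m$ by $(\ln m)/T$ in this bound.

**Theorem 2.3.** *For every $\epsilon\in(0,1)$ there is $L_0$ such that the following holds whenever $T\ge1$ and $L=\ln\frac{\ln m}{T}\ge L_0$.*

(a) *There is a randomized algorithm that, on every $(m,T)$-instance, has overload at most $(1+\epsilon)\Delta(T,L)$ with probability at least $1-1/m$.*

(b) *For every randomized algorithm, there is an $(m,T)$-instance on which its overload is at least $(1-\epsilon)\Delta(T,L)$ with probability at least $1-1/m$.*

The algorithm in (a) uses $\mathrm{poly}(m)$ real-arithmetic and sampling operations per job. The next theorem covers the remaining loads.

**Theorem 2.4.** *For all $m$ and $T$, there is a randomized algorithm with overload at most $1+21\sqrt{\ln m}$ with probability at least $1-1/m$. If $c>0$ is fixed, $m$ is large and $T\ge c\ln m$, then every algorithm has overload $\Omega_c(\sqrt{\ln m})$ with probability at least $1-1/m$ on some $(m,T)$-instance.*

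The table in Section 1.1 follows from these theorems and Claim 2.1. They also show that overload $O(\sqrt{T\ln\ln m}+\ln\ln m)$ is achievable at every load.

This has a direct consequence for predictions. Let $T^*$ be the minimum of $\mathrm{mspn}(x)$, which is at most the optimal makespan. By Corollary 2.5 of Li and Xian, $T^*$ and two suitable vectors over the machines determine online a fractional assignment with loads at most $(1+\epsilon)^4T^*$. Rounding it gives the following.

**Corollary 2.5.** *Suppose all finite sizes are at most a known $p_{\max}\le T^*$. Given the prediction of Li and Xian, an online algorithm achieves makespan $(1+O(\epsilon))T^*+O(p_{\max}\epsilon^{-1}\log\log m)$ with probability at least $1-1/m$.*

**Organization** Section 3 gives the deterministic algorithms. Section 4 proves Theorem 2.3(a), using a random walk that is analyzed in Section 5. Section 5 also proves the upper bound in Theorem 2.4. All lower bounds are proved in Section 6.

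## 3. Deterministic Online Rounding Algorithms

We work in a slightly more general setting, which we need later. A *request* is a finite list of *options* $(u,a)$, where $u$ is a machine and $a\in(0,1]$ is a size. A machine may occur more than once in the list. The options have nonnegative weights that sum to $1$, and we must select one of them.

Let $A_u$ be the total size selected on $u$ so far. Let $\tau_u$ be the fractional load of $u$ so far, that is, the sum of weight times size over its options. Each machine comes with a known bound $t_u\ge\tau_u$.

Fix $K>0$, and let $\lambda_u,\psi_u$ be given by Claim 2.1(d) for $(t_u,K)$. Define
$$W_u:=\exp\big(\lambda_uA_u-(e^{\lambda_u}-1)\tau_u\big).$$
Since $A_u-\tau_u=(\ln W_u+\psi_u\tau_u)/\lambda_u$, Claim 2.1(d) shows that for every $c\ge1$,
$$W_u\le e^{cK}\quad\Longrightarrow\quad A_u-\tau_u\le c\,\Delta(t_u,K).\tag{2}$$

Suppose we serve the current request by a random option, drawn according to the weights. Let $z_u$ be the increase of $\tau_u$, so that $\sum_u z_u\le1$. Let $W'_u$ be the new value of $W_u$. Using $e^{\lambda a}\le1+(e^\lambda-1)a$ for $a\in[0,1]$, we get
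$$\mathbb E W_u'\le W_u,\qquad \mathbb E\ln W'_u=\ln W_u-\psi_uz_u.\tag{3}$$

So selecting the option that minimizes $\sum_uW_u'$ keeps this sum at most the number of machines. With $t_u=T$ and $K=\ln m$, (2) gives the upper bound in Theorem 2.2. This is essentially the algorithm of Li and Xian with its parameter optimized.

The randomized algorithm needs a bound that counts requests instead of machines. Call two requests adjacent if they share a machine, and call the connected components *clusters*.

**Lemma 3.1.** *Suppose $t_u\ge T$ for all $u$. There is a deterministic online rule with the following guarantee. If every cluster of the whole sequence has at most $\nu$ requests, then $W_u\le2+2\nu K/T$ for all $u$. The rule does not need to know $\nu$ or the clusters.*

*Proof.* Let $F(W):=W-1-\ln W$. Then $F(1)=0$ and $F(W)\ge\max\{0,W/2-1\}$. Select the option that minimizes $\sum_uF(W'_u)$. By (3) and Claim 2.1(d), this sum increases by at most $\sum_u\psi_uz_u\le K/T$.

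Only machines of the current request are affected, and distinct clusters have disjoint sets of machines. So the sum of $F(W_u)$ over the machines of one cluster is at most $\nu K/T$. The lemma follows. □

## 4. Randomized Online Rounding Algorithm with Overload $(1+o(1))\Delta(T,L)$

In this section we prove Theorem 2.3(a). We assume that $L$, and hence $m$, is large. All $O(\cdot)$ constants are absolute, and $o(1)$ refers to $L\to\infty$, uniformly in $T$.

Let $\bar T:=T+\sqrt T$. Let $Q$ be the least power of $2$ with $Q\ge L^3$, and let $N=Q^R$ be the least power of $Q$ with $N\ge\ln^2m$. Then $R=O(\ln\ln m)=O(L+\ln T)$. The numbers $\bar T$, $Q$ and $N$ are polylogarithmic in $m$.

We describe the algorithm as a sequence of passes over the jobs. Each pass is online and reads only the output of the preceding pass. The actual algorithm sends each arriving job through all the passes. Since no pass affects an earlier one, the input of a pass is a fixed sequence once we condition on the earlier passes.

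### 4.1. Dealing with Small Jobs

For each job $j$, we sample $N$ machines independently from $(x_{i,j})_i$. Each sample $i$ becomes a *token* on $i$, of size $p_{i,j}$ and weight $1/N$. At any point, the load of a machine is the sum of weight times size over its tokens.

A job is *small* if all its tokens have size at most $1/N$, and *big* otherwise. For a small job, we keep one uniformly random token and give it weight $1$. This assigns the job.

**Lemma 4.1.** *With probability at least $1-\frac1{2m}$, all loads are now at most $T+\sqrt T/2$, and the big jobs have at most $m^2$ tokens in total.*

*Proof.* Apply (1) to the sampling of tokens, and then, conditionally, to the assignment of small jobs. Both steps preserve expected loads, and in both we take $w=1/N$, $\mu=2T$ and $z=\sqrt T/4$. The total failure probability is at most $2me^{-N/80}\le\frac1{2m}$.

Each big job contributes more than $N^{-2}$ to the total load. So the big jobs have at most $N^3m\bar T\le m^2$ tokens. □

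From now on we condition on an outcome for which Lemma 4.1 holds.

### 4.2. Dealing with Big Jobs

We repeatedly reduce the number of tokens of each big job by a factor of $Q$. Each reduction is an instance of the problem in Section 3 on *virtual machines*. We solve it with the following lemma, which is proved in Section 4.3.

**Lemma 4.2.** *Consider a fixed sequence of requests with at most $m^2$ options in total. Suppose that:*

- *every request has $Q$ options, each of weight $1/Q$ and size in $(1/Q,1]$;*
- *every virtual machine $u$ has a capacity $T_u\in[\bar T,\bar T^2Q^2]$, known when $u$ first appears, that bounds its total fractional load.*

*There is an online algorithm such that, with probability at least $1-m^{-2}$, the final load of every $u$ exceeds its fractional load by at most $\mathrm{err}(T_u)$. Here*
$$\mathrm{err}(t):=E(t)+\Big(1+\frac{8\ln L}{L}\Big)\Delta\big(t+E(t),L\big),\qquad E(t):=C\sqrt{t+\ln L},$$
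*and $C$ is an absolute constant.*

We run rounds $\ell=R-1,\dots,0$. Before round $\ell$, each big job has $Q^{\ell+1}$ tokens of weight $Q^{-\ell-1}$. We split them into groups of $Q$, and each group becomes a request. Lemma 4.2 selects one token from each group. That token gets weight $Q^{-\ell}$, and the others are discarded. After round $0$, every job is assigned.

It remains to turn tokens into options. A token of size $p$ has *class* $k\ge0$ if $p\in(Q^{-k-1},Q^{-k}]$. In round $\ell$, each pair of a machine $i$ and a class $k$ has its own series of virtual machines, all of capacity
$$c_r:=\bar T\cdot\min\{Q^r,\ \bar TQ^2\},\qquad\text{where } r:=\ell+k.$$
A class-$k$ token of size $p$ on $i$ becomes the option $(u,Q^kp)$, where $u$ is the current virtual machine of the series. If this would raise the fractional load of $u$ above $c_r$, we first replace $u$ by a new virtual machine.

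The hypotheses of Lemma 4.2 hold by construction. So with probability at least $1-Rm^{-2}\ge1-\frac1{2m}$, its conclusion holds in all rounds.

**Lemma 4.3.** *In this event, the makespan is at most $\bar T+\mathrm{err}(\bar T)$.*

*Proof.* Fix a machine $i$, and a round $\ell$ before which its load is at most $\bar T$. Let $y_k$ be the part of this load that comes from class-$k$ tokens of big jobs. One unit of load in the series $(i,k)$ corresponds to $Q^{-r}$ units on $i$. So the series has total fractional load $Q^ry_k$.

If $c_r=\bar TQ^r$, the series uses at most one virtual machine. Otherwise $c_r=\bar T^2Q^2$. In that case it uses at most $1+2Q^ry_k/c_r$ virtual machines, since all but the last are at least half full.

By Claim 2.1(b), $\mathrm{err}(t)=O(L\sqrt t)$ for $t\ge1$. So in both cases the series increases the load of $i$ by at most
$$O\Big(LQ^{-r/2}\sqrt{\bar T}+\frac{Ly_k}{\bar TQ}\Big).$$
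At most $r+1$ pairs $(\ell,k)$ have sum $r$, and $\sum_ky_k\le\bar T$ in each such round. Over all such rounds, the series with $r\ge1$ therefore add at most
$$O\Big(L\sqrt T\sum_{r\ge1}(r+1)Q^{-r/2}+\frac{RL}{Q}\Big)=O\big(\sqrt{T/L}\big)\le\frac{\sqrt T}2 .$$

Rounds $\ell\ge1$ contain only series with $r\ge1$. By Lemma 4.1 and induction, the load of $i$ is thus at most $\bar T$ before every round. The one remaining series has $\ell=k=0$. It uses at most one virtual machine, of capacity $\bar T$, and adds at most $\mathrm{err}(\bar T)$. □

*Proof of Theorem 2.3(a).* With probability at least $1-1/m$, the overload is at most
$$\sqrt T+E(\bar T)+(1+o(1))\Delta(T',L),\qquad T':=\bar T+E(\bar T)=T+O(\sqrt{T+\ln L}).$$
The first two terms are $o(\sqrt{TL})$, and hence $o(\Delta(T,L))$ by Claim 2.1(b).

If $T\ge\ln L$, then $T'=(1+o(1))T$, so $\Delta(T',L)\le(1+o(1))\Delta(T,L)$ by Claim 2.1(a). If $T<\ln L$, then $1\le T\le T'=O(\ln L)$. By Claim 2.1(c), both $\Delta(T',L)$ and $\Delta(T,L)$ then equal $(1+o(1))L/\ln L$. □

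### 4.3. Selecting One Option out of $Q$: Proof of Lemma 4.2

We need a balancing procedure that always has small error but occasionally skips a vector. The key property is (c) below, which covers all time steps at once. The proof is in Section 5.

**Lemma 4.4.** *Let $v_1,\dots,v_n\in\mathbb R^U$ be fixed vectors with $\|v_t\|_\infty\le1$ and $\|v_t\|_2^2\le2$. Suppose each $u\in U$ lies in the support of at most $D$ of them, where $D\ge2$, and comes with a number $B_u\ge2$. There is an online algorithm that outputs $\chi_t\in\{-1,0,1\}$, and a random set $U^{\rm bad}\subseteq U$, such that:*

(a) *$|\sum_t\chi_tv_t(u)|\le6(B_u+1)$ for every $u$, with probability $1$;*

(b) *if $\chi_t=0$, then the support of $v_t$ meets $U^{\rm bad}$;*

(c) *$\Pr[S\subseteq U^{\rm bad}]\le\prod_{u\in S}6De^{-B_u^2/48}$ for every $S\subseteq U$.*

In Lemma 4.2, each option contributes more than $Q^{-2}$ to a fractional load. So $u$ occurs in at most $Q^2T_u\le D:=\bar T^2Q^4$ options. We set
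$$B_u^2:=48\big(T_u+4\ln(QD)\big).$$
Since $T_u\ge\bar T$, we have $\ln(QD)=O(T_u+\ln L)$. We can therefore choose the constant $C$ so that $6(B_u+1)\le E(T_u)$.

**Stage 1: halve the requests** Write $Q=2^b$. We perform steps $h=b,\dots,1$, each with its own independent copy of the algorithm of Lemma 4.4.

A request that reaches step $h$ has $2^h$ options of weight $2^{-h}$. We pair them in list order. For each pair $(u,a),(u',a')$, we feed the vector $v=ae_u-a'e_{u'}$ to the algorithm and receive $\chi$. We change the two weights to $2^{-h}(1+\chi)$ and $2^{-h}(1-\chi)$, and discard any option of weight $0$.

If no pair of the request received $\chi=0$, the request moves on to the next step. After step $1$ it has a single option, which we select. If some pair received $\chi=0$, the request is *deferred*: it leaves Stage 1 with its updated weights.

A pair changes the vector of fractional loads by $2^{-h}\chi v$. By Lemma 4.4(a), Stage 1 therefore changes the total load of $u$, counting both completed and deferred requests, by at most
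$$\sum_{h\ge1}2^{-h}\cdot6(B_u+1)\le E(T_u).\tag{4}$$

**Lemma 4.5.** *With probability at least $1-m^{-2}$, every cluster of deferred requests has at most $4Q^2\ln m$ requests.*

*Proof.* Call $u$ *bad* if it is in $U^{\rm bad}$ for some step. Conditioned on steps $b,\dots,h+1$, the input of step $h$ is fixed, so Lemma 4.4(c) applies to it. For a set $S$, sum over all ways to attribute each element of $S$ to a step. This gives
$$\Pr[\text{all of $S$ is bad}]\le\prod_{u\in S}\frac{6bDe^{-T_u}}{(QD)^4}\le\prod_{u\in S}\frac{e^{-T_u}}{2e(QD)^2}.$$

Let $H$ be the graph in which two virtual machines are adjacent if they occur in a common original request. It does not depend on the random choices of Stage 1. Let $H^2$ join the vertices at distance at most $2$ in $H$. Then $H^2$ has at most $m^2$ vertices and maximum degree at most $(QD)^2$.

In a graph of maximum degree at most $d$, a vertex lies in at most $(ed)^s$ connected sets of size $s$. So the probability that some $H^2$-connected set $S$ with $\sum_{u\in S}T_u>4\ln m$ is entirely bad is at most
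$$m^2\sum_{s\ge1}\big(e(QD)^2\big)^s\cdot\frac{m^{-4}}{(2e(QD)^2)^s}=m^{-2}.$$

Assume there is no such set. By Lemma 4.4(b), every deferred request contains a bad virtual machine. Given a cluster, choose one from each of its requests, and let $S$ be the chosen set. Adjacent requests share a virtual machine, so $S$ is connected in $H^2$. The cluster thus has at most $\sum_{u\in S}Q^2T_u\le4Q^2\ln m$ requests. □

**Stage 2: serve the deferred requests deterministically** We apply Lemma 3.1 to the deferred requests, with $K=L$ and $t_u=T_u+E(T_u)$. These bounds are valid by (4). In the event of Lemma 4.5,
$$W_u\le2+\frac{8Q^2L\ln m}{T}=2+8Q^2Le^L\le L^8e^L.$$
By (2), Stage 2 increases the load of $u$ by at most $(1+\frac{8\ln L}L)\Delta(t_u,L)$. Adding (4) proves Lemma 4.2. □

## 5. The Sticky Walk: Proof of Lemma 4.4

We run three coupled copies of a lazy walk. The second assertion of the next lemma is Lemma 6 of Aden-Ali (2026), whose argument we recall.

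**Lemma 5.1.** *Let $a_c,b_c\in[0,\frac13]$ for $c=1,2,3$. There are random variables $\xi_c\in\{-1,0,1\}$ with $\Pr[\xi_c=1]=a_c$, $\Pr[\xi_c=-1]=b_c$ and $\xi_1+\xi_2+\xi_3\in\{-1,0,1\}$. If $a_c+b_c\ge\frac13$ for all $c$, we can also ensure that the sum is never $0$.*

*Proof.* For the first assertion, draw a uniform point of $\mathbb R/\mathbb Z$. Set $\xi_c=1$ on $[\frac c3,\frac c3+a_c)$ and $\xi_c=-1$ on $[\frac{c+1}3,\frac{c+1}3+b_c)$. At most one variable is $1$, and at most one is $-1$.

For the second, let $z:=(\sum_c(a_c+b_c)-1)/2\ge0$. The hypotheses give $z\le a_c+b_c$ for each $c$, as well as $z\le\sum_ca_c$ and $z\le\sum_cb_c$. So the intervals $[\max\{0,z-b_c\},\min\{z,a_c\}]$ are nonempty, their right ends sum to at least $z$, and their left ends sum to at most $2z$. Pick $a'_c$ in these intervals with $\sum_ca_c'\in[z,2z]$.

With probability $z$, lay arcs of lengths $a'_c$ consecutively around a circle of length $z$, and draw a uniform point. Set $\xi_c=1$ if arc $c$ covers the point, and $\xi_c=-1$ otherwise. The point is covered once or twice, so the sum is $\pm1$.

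Otherwise, make exactly one variable nonzero. The outcome $\xi_c=1$ gets unconditional probability $a_c-a_c'$, and $\xi_c=-1$ gets $b_c-z+a_c'$. These six numbers are nonnegative and sum to $1-z$. □

**The walk** Let $\varphi(y):=e^{-\|y\|_2^2/4}$ and $\kappa_u:=e^{B_u^2/8}$. The state space is the box $\Omega:=\prod_u[-B_u-1,B_u+1]$. Coordinate $u$ of a state $y$ is *stuck* if $|y_u|>B_u$. Let $w_u(y):=\kappa_u$ if $u$ is stuck, and $w_u(y):=1$ otherwise.

Given a vector $v$, the walk moves from $y$ to $y\pm v$ with probability
$$P^\pm_v(y):=\frac13\min\Big\{1,\frac{\varphi(y\pm v)}{\varphi(y)}\Big\}\cdot\frac{\mathbf 1[y\pm v\in\Omega]}{\prod_{u\in\operatorname{supp}v}w_u(y)},$$
and otherwise stays at $y$.

Let $\pi$ be the product distribution on $\Omega$ with density proportional to $\varphi(y)\prod_uw_u(y)$. For $y,y+v\in\Omega$, both $\pi(y)P^+_v(y)$ and $\pi(y+v)P^-_v(y+v)$ equal the same constant times
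$$\min\{\varphi(y),\varphi(y+v)\}\prod_{u\notin\operatorname{supp}v}w_u(y).$$
So every step is reversible with respect to $\pi$, and hence preserves it.

A Gaussian $G\sim\mathcal N(0,2)$ satisfies $\Pr[|G|>B_u]\le e^{-B_u^2/4}=\kappa_u^{-2}\le\frac12$. Therefore
$$\Pr_{\pi}[u\text{ is stuck}]\le2/\kappa_u.\tag{5}$$

**The algorithm** We keep three states $Y^1,Y^2,Y^3$, each initially drawn from $\pi$. A coordinate can be sampled when it first appears. When $v_t$ arrives, we draw $\xi_1,\xi_2,\xi_3$ by Lemma 5.1 with $a_c=P^+_{v_t}(Y^c)$ and $b_c=P^-_{v_t}(Y^c)$, using the second coupling whenever it applies. We add $\xi_cv_t$ to $Y^c$ and output $\chi_t:=\xi_1+\xi_2+\xi_3$.

Given the whole past, each copy moves according to $P^\pm_{v_t}$. So each copy has law $\pi$ at all times. Let $U^{\rm bad}$ be the set of coordinates that are stuck in some copy at some time.

*Proof of Lemma 4.4.* (a) The vector $\sum_t\chi_tv_t$ is the sum of the displacements of the three copies, and each copy stays in $\Omega$.

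(b) Suppose no coordinate in the support of $v=v_t$ is stuck in the state $y$. Then $y\pm v\in\Omega$, and $P_v^\pm(y)=\frac13\min\{1,\rho_\pm\}$ with $\rho_\pm:=\varphi(y\pm v)/\varphi(y)$. Since $\rho_+\rho_-=e^{-\|v\|_2^2/2}\ge e^{-1}$, we have $\rho_++\rho_-\ge2e^{-1/2}>1$. Hence $P_v^+(y)+P_v^-(y)\ge\frac13$. If this holds for all three copies, then $\chi_t\ne0$.

(c) Fix one copy. Say that $u$ *escapes at step $t$* if $u\in\operatorname{supp}v_t$, $u$ is stuck just before the step, and the copy moves. A coordinate that is ever stuck either is stuck at the end or escapes at some step.

By (5), all coordinates of a set $S'$ are stuck at the end with probability at most $\prod_{u\in S'}2/\kappa_u\le\prod_{u\in S'}D/\kappa_u$.

Next, fix a step $t_u$ for each $u\in S'$. Given the past, the probability that all $u$ with $t_u=t$ escape at step $t$ is at most $\prod_{u:t_u=t}1/\kappa_u$. Indeed, if they are all stuck, this factor appears in $P^\pm_{v_t}$. Multiply these conditional bounds over $t$, and sum over the at most $D$ choices of each $t_u$. It follows that all of $S'$ escape with probability at most $\prod_{u\in S'}D/\kappa_u$.

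Each element of $U^{\rm bad}$ is bad for one of six reasons, given by a copy and one of the two alternatives. Fix one of the $6^{|S|}$ ways to assign reasons to the elements of $S$. It defines six events, each bounded as above. The probability of their intersection is at most the smallest of the six bounds, and hence at most their geometric mean. Therefore
$$\Pr[S\subseteq U^{\rm bad}]\le6^{|S|}\prod_{u\in S}(D/\kappa_u)^{1/6}\le\prod_{u\in S}6De^{-B_u^2/48}.\qquad\square$$

If all $B_u$ are infinite, nothing is ever stuck, and we recover the walk of Aden-Ali up to scaling and initialization. It always outputs $\pm1$, and each coordinate of each state has law $\mathcal N(0,2)$. This is enough for large loads.

*Proof of the upper bound in Theorem 2.4.* Sample $2^b\ge9T\ln m$ tokens of weight $2^{-b}$ for each job. By (1), a given load exceeds $T+1$ with probability at most $m^{-3}$.

Treat each job as one request on the real machines, and run the halving steps of Stage 1 with all $B_u=\infty$. No job is deferred. The change $X$ in the load of a machine is a linear combination of variables that are each $\mathcal N(0,2)$. Its coefficients have total absolute value at most $\sum_h6\cdot2^{-h}\le6$.

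By convexity, $\mathbb E e^{\theta X}\le e^{36\theta^2}$ for all $\theta$. So $\Pr[X\ge21\sqrt{\ln m}]\le m^{-441/144}\le m^{-3}$. The total failure probability is at most $2m^{-2}\le1/m$. □

## 6. Matching Lower Bounds

### 6.1. Deterministic Algorithms

**Lemma 6.1.** *Fix $\epsilon\in(0,1)$. Let $s\ge s_0(\epsilon)$, $T\ge1$, $K:=\ln s$ and $k:=\lceil K^2\rceil$. There is a deterministic adaptive adversary on $s$ machines with the following properties.*

- *It releases at most $sT$ jobs. Each job has size at most $1$ on $k$ machines and infinite size on the others.*
- *All fractional loads are at most $T$.*
- *At the end, the load of some machine exceeds its fractional load by more than $\Gamma:=(1-\epsilon)\Delta(T,K)$.*

Afterwards we can raise every fractional load to exactly $T$, using jobs that have only one feasible machine. We call this *padding*. The overload is then more than $\Gamma$, so the case $s=m$ gives the lower bound in Theorem 2.2.

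Let $\delta:=\epsilon/4$ and $n_0:=\lfloor kT\rfloor$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent, each equal to $1-\frac1k$ with probability $\frac1k$ and to $-\frac1k$ otherwise. Let $Z_r:=(1-\delta)(\zeta_1+\dots+\zeta_r)$. Then $\mathbb EZ_r^2\le T$ for $r\le n_0$.

**Claim 6.2.** *For $s$ large in terms of $\epsilon$, we have $\Pr[Z_{n_0}\ge\Gamma+\sqrt T]\ge s^{-1+\delta}$ for all $T\ge1$.*

*Proof.* Write $Z_{n_0}=(1-\delta)(X-\mu)$, where $X\sim\mathrm{Bin}(n_0,1/k)$ and $\mu:=n_0/k\ge\max\{1,(1-\frac1k)T\}$. Let $\Delta_\mu:=\Delta(\mu,K)$.

Consider an integer $z=\mu+d$ with $(1-2\delta)\Delta_\mu\le d\le(1-\delta)\Delta_\mu$. By Claim 2.1(b), $1\le z<n_0$ and $d^2/(n_0-\mu)=O(1)$. Stirling's formula and $\ln(1+y)\le y$ give
$$\begin{aligned}\Pr[X=z]&\ge\Omega(z^{-1/2})\exp\Big(-z\ln\frac z\mu-(n_0-z)\ln\frac{n_0-z}{n_0-\mu}\Big)\\&\ge\Omega(z^{-1/2})\exp\Big(-I_\mu(d)-\frac{d^2}{n_0-\mu}\Big).\end{aligned}$$
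By convexity, $I_\mu(d)\le(1-\delta)K$. There are at least $\delta\Delta_\mu-1$ such integers. Since $\Delta_\mu\ge\sqrt{2\mu K}$, the ratio $(\delta\Delta_\mu-1)/\sqrt{\mu+\Delta_\mu}$ tends to infinity with $s$, uniformly in $\mu\ge1$. So these values of $X$ have total probability at least $s^{-1+\delta}$.

For each of them, Claim 2.1(a) gives $Z_{n_0}\ge(1-3\delta)(1-\frac1k)\Delta(T,K)$. This is at least $\Gamma+\sqrt T$ for large $s$, because $\Delta(T,K)\ge\sqrt{2TK}$. □

*Proof of Lemma 6.1.* Each job is split equally among $k$ machines, and each machine takes part in at most $n_0$ jobs. So fractional loads are at most $T$, and there are at most $sn_0/k\le sT$ jobs.

Let $r_i$ be the number of jobs in which machine $i$ may still take part. Let $y_i$ be its load minus its fractional load. Define
$$f_r(y):=\mathbb E\max\{0,\ y+Z_r-\Gamma\},\qquad\Phi:=\sum_if_{r_i}(y_i).$$
Each $f_r$ is convex, nondecreasing and $1$-Lipschitz. By Claim 6.2, initially $\Phi\ge s^\delta\sqrt T$.

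Call $i$ *live* if $r_i\ge1$ and $\Pr[y_i+Z_{r_i}\ge\Gamma]\ge s^{-2}$. For a live machine, let
$$g_i(p):=f_{r_i-1}\big(y_i+p(1-\tfrac1k)\big)-f_{r_i-1}\big(y_i-\tfrac pk\big).$$
This is the difference in potential between receiving and not receiving a job of size $p$.

We first show that small changes in size can equalize these differences. Let $d_i$ be the right derivative of $f_{r_i-1}$ at $y_i+(1-\delta)(1-\frac1k)$. Then
$$d_i=\Pr\big[y_i+(1-\delta)(1-\tfrac1k)+Z_{r_i-1}\ge\Gamma\big]\ge\Pr[y_i+Z_{r_i}\ge\Gamma]\ge s^{-2}.$$
By convexity, $g_i(1-\delta)\le d_i$ and $g_i(1)\ge g_i(1-\delta)+\delta d_i/2$. Hence
$$g_i(1)\ge(1+\delta/2)\,g_i(1-\delta)\qquad\text{and}\qquad\frac{\delta}{2s^2}\le g_i(1)\le1.$$
Define the *label* of $i$ to be the largest integer power of $1+\delta/2$ that is at most $g_i(1)$. By continuity, the label equals $g_i(p_i)$ for some $p_i\in[1-\delta,1]$. The number of possible labels is at most some $\Lambda=O(\delta^{-1}\ln(s/\delta))$.

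While at least $k\Lambda$ machines are live, the adversary picks $k$ of them with the same label. It releases a job with size $p_i$ and fraction $1/k$ on each of them.

Because the labels agree, the new value of $\Phi$ does not depend on the algorithm's choice. It therefore equals its average over a uniformly random choice. In this average, each machine $i$ of the job contributes
$$\mathbb Ef_{r_i-1}(y_i+p_i\zeta)\ge\mathbb Ef_{r_i-1}(y_i+(1-\delta)\zeta)=f_{r_i}(y_i).$$
The inequality holds because $p\mapsto\mathbb Ef_{r_i-1}(y_i+p\zeta)$ is convex and is minimized at $p=0$. So $\Phi$ never decreases.

When the adversary stops, fewer than $k\Lambda$ machines are live. Suppose that $y_i\le\Gamma$ for all $i$. By Cauchy–Schwarz,
$$f_{r_i}(y_i)\le\mathbb E\big[|Z_{r_i}|\cdot\mathbf 1[y_i+Z_{r_i}\ge\Gamma]\big]\le\sqrt{T\Pr[y_i+Z_{r_i}\ge\Gamma]}.$$
A live machine thus contributes at most $\sqrt T$ to $\Phi$. A machine with $r_i=0$ contributes $0$, and any other machine contributes at most $\sqrt T/s$. So $s^\delta\le k\Lambda+1=O_\delta(\ln^3s)$, which is false for large $s$. □

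### 6.2. Randomized Algorithms

*Proof of Theorem 2.3(b).* Apply Lemma 6.1 with $\epsilon/2$ and $s:=\lfloor e^L/L\rfloor$. Since $\ln s=L-O(\ln L)$, Claim 2.1(a) gives $\Gamma\ge(1-\epsilon)\Delta(T,L)$ for large $L$. Also $sT\le(\ln m)/L$ and $k\le L^2+1$, so $k^{sT}\le\sqrt m$.

Form $\lfloor m/s\rfloor$ disjoint groups of $s$ machines, and handle them one after another. In each group, run the adversary against independent uniform *guesses* of the algorithm's choices. At the end, pad all machines. This defines a distribution on finitely many $(m,T)$-instances that does not depend on the algorithm.

Fix the algorithm's random bits and the guesses for earlier groups. All guesses in the next group are correct with probability at least $k^{-sT}\ge m^{-1/2}$. In that case the final overload exceeds $\Gamma$. Since $s\le\ln m$, the probability that this happens in no group is at most
$$(1-m^{-1/2})^{\lfloor m/s\rfloor}\le1/m.$$
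By averaging, on some fixed instance the overload exceeds $\Gamma$ with probability at least $1-1/m$ over the algorithm's random bits. □

*Proof of the lower bound in Theorem 2.4.* Let $L_1:=\max\{1,L_0(1/2),\ln(1/c)\}$ and $T_1:=e^{-L_1}\ln m$. For large $m$ we have $1\le T_1\le T$. Apply the preceding construction with load $T_1$, and pad all machines up to $T$. With probability at least $1-1/m$, the overload is at least
$$\tfrac12\Delta(T_1,L_1)\ge\tfrac12\sqrt{2T_1L_1}=\Omega_c(\sqrt{\ln m}).\qquad\square$$
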